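# On the Optimal Rates of Joint Schemes for Online Computation and Supervised Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Jiang and Shanbhag proposed solving a monotone variational inequality with an unknown parameter by projection steps of diminishing length, while learning the parameter from noisy linear observations made at the iterates. We determine how fast such schemes can converge in mean. We assume compact sets, Gaussian noise and steplengths $\gamma_k=k^{-a}$ with $1/2<a\le1$, and we allow every randomized scheme whose $k$th move is $O(\gamma_k)$. For strongly monotone problems satisfying finite-order smoothness and nondegeneracy conditions, we find the optimal exponent. In a strongly monotone Nash-Cournot game with interior equilibria, an unknown price intercept, $D$ further unknown price coefficients and $\gamma_k=1/k$, this exponent is $2/7$. It becomes $\min\{2/7,\,2/(2D+1)\}$ if every coefficient must also be learned. If the parameter is only assumed identifiable, the best rate valid for all strongly monotone problems is $k^{-1/3}$ for $a\le2/3$, $k^{a-1}/\log k$ for $2/3<a<1$, and $1/(\log k\,\log\log k\,\log\log\log k\cdots)$ for $a=1$. In the last two regimes, we find the sharp constant for an explicit example and extend the rate to the gap function of merely monotone problems. The lower bounds concern limits superior and hold for almost every parameter in an open set.

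## I. INTRODUCTION

Variational inequalities [2] provide a common model for convex optimization problems and convex Nash games. In online settings the mapping may depend on an unknown parameter $\theta^*$, and the only information about it may come from observations made at the decisions themselves. For instance, firms in a Nash-Cournot market see the price only at the quantities they actually produce.

For such problems, Jiang and Shanbhag [1] study the recursion
$$x^{k+1}=\Pi_K\big(x^k-\gamma_kF(x^k;\theta^k)\big),\tag{1}$$
where $\theta^k$ is a least-squares estimate, together with a Tikhonov variant for merely monotone maps. They state that $x^k$ converges in mean and $\theta^k$ in probability, and they use $\gamma_k=1/k$ in their experiments. No rate is given. Their proofs take the consistency of $\theta^k$ as given, although it can fail without excitation [6], [7]. This paper asks how far their statements can be strengthened if the learning rule is arbitrary and any bounded probing term may be added to the mapping.

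Later work on joint schemes [3]–[5] provides rates when the learning problem does not depend on the iterates. With decision-dependent observations, the benchmark is the $\sqrt k$ regret bound of Keskin and Zeevi [8], which corresponds to a root-mean-square error of order $k^{-1/4}$. The same order is attained, up to logarithms, in pricing games [9]. It does not govern the error in mean, where rare large deviations are cheaper. Balancing rare exploration against last-iterate accuracy gives the exponent $1/3$. This balance appears in the work of Fiegel et al. [10] on matrix games, and we do not claim it as new. Restrictions on movement have been studied for bandit regret, through switching costs [11] and monotone actions [12].

The effect studied here is that a diminishing steplength prevents exploration from being rare, because an excursion of size $r$ lasts about $r/\gamma_k$ iterations. Informally, when $\gamma_k=1/k$, one randomly timed excursion adds $r^2$ to the mean error and determines a slope to within $(kr^3)^{-1/2}$. The two quantities balance at $k^{-2/7}$. We make the following contributions, whose steplength-dependent rates are, to our knowledge, new.

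1) For strongly monotone problems with observations of finite order, we give matching upper and lower exponents, with and without the requirement of learning all of $\theta^*$ (Theorem 5).
2) For strongly monotone problems with general identifiable observations and $2/3<a\le1$, we give the optimal worst-case rate, including all logarithmic factors (Theorem 7). Its constant is sharp on an example (Corollary 9).
3) For the same steplengths and merely monotone problems, we obtain convergence in mean to the least-norm solution, with the optimal worst-case order for the gap function (Theorem 8).

Several tools are adapted from elsewhere. The lower bounds use Le Cam's two-point method [13] and a weighted discrete inequality of the type due to Sz.-Nagy [14]. The local probing is of Kiefer–Wolfowitz type [15], and the random phase of Algorithm 2 is a device from randomized search [16]. Products of iterated logarithms also arise in unbounded search [17].

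Section II describes the source problems and the class of schemes. Section III proves the rate statements, Section IV applies them to the source problems, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_K$ is the projection onto $K$. The letters $c,C$ denote positive constants that do not depend on the iteration and may change between occurrences. We write $f\asymp f'$ if $cf\le f'\le Cf$, and $f\sim f'$ if $f/f'\to1$. Logarithms are natural.

## II. SOURCE PROBLEMS AND MOTIVATION

### A. Source problems

Both problems below belong to the classes introduced in [1].

*a) An optimization problem with remote information:* Consider minimizing $\frac12(1-\theta)x^2+\frac12\theta(x-1)^2$ while observing $g(x)\theta$ in noise, where
$$K=[-1,2],\quad\Theta=[0,1],\quad F(x;\theta)=x-\theta,\quad g(x)=\begin{cases}e^{-1/(x-1)},&x>1,\\0,&x\le1.\end{cases}\tag{2}$$
The data are smooth and $\theta$ is identifiable. Yet (1), started in $[0,1]$ with $\gamma_k\le 1$ and $\theta^k\in\Theta$, never leaves $[0,1]$ and learns nothing. Some probing is therefore necessary.

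*b) Nash-Cournot games:* There are $n$ firms with convex differentiable costs $c_i$, and $K$ is a product of compact intervals in $(0,\infty)$. With $X=\sum_ix_i$, the price is
$$p(X;\theta)=\theta_0-\sum_{i=1}^D\theta_iX^{\alpha_i}=g(x)^T\theta,\qquad0<\alpha_1<\dots<\alpha_D.\tag{3}$$
The exponents are known, $D\ge1$, and the price is observed in noise. Equilibria solve the variational inequality with
$$F_i(x;\theta)=c_i'(x_i)-p(X;\theta)-x_ip'(X;\theta).$$

### B. A general framework for joint schemes

The problem $\mathrm{VI}(K,F(\cdot;\theta))$ asks for $x\in K$ with $(z-x)^TF(x;\theta)\ge0$ for all $z\in K$. At iteration $k$ we observe
$$y^k=g(x^k)^T\theta+\xi^k.$$
From now on $\theta$ is the true parameter, and $\mathbb P_\theta,\mathbb E_\theta$ refer to it. The following assumption is always in force.

**Assumption 1 (A1):**
1) $K\subset\mathbb R^n$ and $\Theta\subset\mathbb R^m$ are compact and convex with nonempty interiors, and $R$ is the diameter of $K$.
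2) $F:K\times\Theta\to\mathbb R^n$ is Lipschitz in each argument with constant $L$.
3) $g:K\to\mathbb R^m$ is continuous and $g(K)$ spans $\mathbb R^m$.
4) The $\xi^k$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.
5) $\gamma_k=k^{-a}$ with $1/2<a\le1$.

Our upper bounds use only that the noise is i.i.d. with mean zero and finite variance.

Let $\mathcal F_k$ be generated by $y^1,\dots,y^k$ and a random seed, which is independent of the noise and whose law does not depend on $\theta$.

**Definition 1:** A *joint scheme with speed $B$* selects an $\mathcal F_{k-1}$-measurable $x^k\in K$ and an $\mathcal F_k$-measurable $\theta^k\in\Theta$, by rules not involving $\theta$, such that
$$\|x^{k+1}-x^k\|\le B\gamma_k\qquad\text{for all }k\ge1.$$
A *joint scheme* is one with some finite speed.

These are exactly the nonanticipative recursions
$$x^{k+1}=\Pi_K\big(x^k-\gamma_k(F(x^k;\theta^k)+\zeta^k)\big)\tag{4}$$
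with uniformly bounded $\zeta^k$. One direction follows from nonexpansivity of $\Pi_K$. For the other, put $\zeta^k=(x^k-x^{k+1})/\gamma_k-F(x^k;\theta^k)$. In particular, both schemes of [1] are included, with any estimator.

## III. RATES UNDER NOISE-CORRUPTED OBSERVATIONS

Sections III-A and III-B use the following assumption, which Section III-C removes.

**Assumption 2 (A2):** $F(\cdot;\theta)$ is strongly monotone with constant $\mu>0$ for every $\theta\in\Theta$.

Under (A2), the solution $x^*(\theta)$ is unique and $(L/\mu)$-Lipschitz in $\theta$. We study
$$e_k(\theta)=\mathbb E_\theta\|x^k-x^*(\theta)\|.$$

**Definition 2:** Let $U\subset\Theta$ be nonempty and open in $\mathbb R^m$. A Lipschitz map $v:U\to\mathbb R^m$ is a *relevant field* if, for every $\theta\in U$,
$$\liminf_{h\downarrow0}h^{-1}\|x^*(\theta+hv(\theta))-x^*(\theta)\|>0.$$

We begin with two lemmas used in the lower bounds.

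**Lemma 1:** For $\theta,\theta'\in\Theta$, let $I_k=\sigma^{-2}\sum_{j\le k}(g(x^j)^T(\theta-\theta'))^2$. If $E\in\mathcal F_k$ and $I_k\le M$ on $E$, then $\mathbb P_\theta(E)^2\le e^M\,\mathbb P_{\theta'}(E)$.

*Proof:* On $\mathcal F_k$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ is $Z=\exp(S-I_k/2)$, where
$$S=\sigma^{-2}\sum_{j\le k}g(x^j)^T(\theta-\theta')\,\big(y^j-g(x^j)^T\theta'\big).$$
By successive conditioning, $Z^2e^{-I_k}=\exp(2S-2I_k)$ has mean one under $\mathbb P_{\theta'}$. Hence $\mathbb E_{\theta'}[Z^2\mathbf 1_E]\le e^M$. Now apply the Cauchy–Schwarz inequality to $\mathbb P_\theta(E)=\mathbb E_{\theta'}[Z\mathbf 1_E]$. ∎

**Lemma 2:** Suppose (A2) holds, $v$ is a relevant field on $U$, and $A\subset U$ has positive Lebesgue measure. Let $h_k>0$ satisfy $h_k\to0$ and $\sup_{\theta\in A}e_k(\theta)=o(h_k)$. Then there are $\vartheta_k\in A$ such that
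$$\mathbb P_{\vartheta_k}\Big(h_k^2\sum_{j\le k}\big(g(x^j)^Tv(\vartheta_k)\big)^2>\sigma^2\Big)\to1.$$

*Proof:* Put $\Phi_h(\theta)=\theta+hv(\theta)$. Passing to a subset of positive measure, we may assume that $A$ is compact and that, for some $c>0$,
$$\|x^*(\Phi_h(\theta))-x^*(\theta)\|\ge2ch\qquad(\theta\in A,\ 0<h\le c).$$
Since $\|\Phi_h(\theta)-\Phi_h(\theta')\|\ge(1-Ch)\|\theta-\theta'\|$, the volume of $\Phi_h(A)$ is at least $(1-Ch)^m\operatorname{vol}A$ for small $h$. Both $A$ and $\Phi_h(A)$ lie in an $O(h)$-neighborhood of $A$, whose volume tends to $\operatorname{vol}A$. They therefore intersect for all small $h$.

For large $k$, choose $\vartheta_k\in A$ with $\vartheta_k'=\Phi_{h_k}(\vartheta_k)\in A$. Define $I_k$ for this pair and let
$$E_k=\{I_k\le1,\ \|x^k-x^*(\vartheta_k)\|\le ch_k\}.$$
On $E_k$ we have $\|x^k-x^*(\vartheta_k')\|\ge ch_k$, so Markov's inequality gives $\mathbb P_{\vartheta_k'}(E_k)\to0$. By Lemma 1, $\mathbb P_{\vartheta_k}(E_k)\to0$. Markov's inequality also gives $\mathbb P_{\vartheta_k}(\|x^k-x^*(\vartheta_k)\|>ch_k)\to0$. Thus $\mathbb P_{\vartheta_k}(I_k\le1)\to0$, as claimed. ∎

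### A. Strongly monotone mapping: observations of finite order

For $v\in\mathbb R^m$, write
$$|v|_{x,s}=\max_{0\le i\le s}\|\nabla^i(g^Tv)(x)\|,$$
where $\nabla^i$ is the tensor of $i$th derivatives. Fix integers $1\le d\le D$. The next assumption says that $d$ derivatives of the observed function determine the mapping, and that $D$ derivatives determine the parameter.

**Assumption 3 (A3):** The function $g$ is $C^{D+1}$ near $K$. For all $x\in K$, $\theta,\theta'\in\Theta$ and $v\in\mathbb R^m$,
$$\|F(x;\theta)-F(x;\theta')\|\le C|\theta-\theta'|_{x,d},\qquad\|v\|\le C|v|_{x,D}.$$

The lower bounds require that these orders are actually needed.

**Assumption 4 (A4):** On a nonempty open set $U\subset\Theta$, the following hold.
1) There is a relevant field $v$ such that $g(x)^Tv(\theta)=O(\|x-x^*(\theta)\|^d)$ for each $\theta\in U$.
2) For each $\theta\in U$ there is $w\ne0$ such that $g(x)^Tw=O(\|x-x^*(\theta)\|^D)$.

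Define
$$\beta_x=\min\Big\{\frac13,\ \frac{2d+1-a(2d-1)}{2d+5}\Big\},\qquad\beta_\theta=\frac{2D+1-a(2D-1)}{2D+1}.$$

To describe the scheme, fix $z_1,\dots,z_\nu\in K$ such that no nonzero polynomial of degree at most $D$ vanishes at all of them. Let $G(x,r)$ be the matrix with rows $g(x+r(z_i-x))^T$, and let $r_0$ be the constant of Lemma 3 below. Put $\tau=\mu/L^2$ and $q=\sqrt{1-\mu^2/L^2}$, and choose $\delta>0$ with $(1+4\delta)q<1$. For a target exponent $0<\beta\le\beta_x$, set
$$b=\max\Big\{0,\frac{a+\beta-1}2\Big\},\qquad r_j=r_0T_j^{-b},\qquad N_j=\lceil T_j^{1-\beta+b}\rceil,$$
$$M_j=\lceil\delta T_j\rceil,\qquad T_{j+1}=T_j+3M_j.$$
Since $b\le\beta/2$, we can choose the integer $T_0$ so large that $(2\nu+1)N_j\le M_j$ and $T_{j+1}\le(1+4\delta)T_j$ for all $j$.

**Algorithm 1:** Stay at an arbitrary $\bar x_0\in K$ until iteration $T_0$. Epoch $j$ starts at iteration $T_j$ from $\bar x_j$ and has four steps.

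1) Wait for a number of iterations drawn independently and uniformly from $\{1,\dots,M_j\}$.
2) Tour the points $\bar x_j+r_j(z_i-\bar x_j)$ and return to $\bar x_j$. Use $N_j$ equal steps for each of the $\nu+1$ legs, and stop for $N_j$ observations at each point. Let $\bar y_j\in\mathbb R^\nu$ collect the averages at the stops. Wait until iteration $T_j+2M_j$.
3) With $G_j=G(\bar x_j,r_j)$, let $\hat\theta_j$ and $\tilde\theta_j$ minimize $\vartheta\mapsto\|G_j\vartheta-\bar y_j\|$ over $\Theta$ and over $\mathbb R^m$, respectively.
4) Move in $M_j$ equal steps to $\bar x_{j+1}=\Pi_K(\bar x_j-\tau F(\bar x_j;\hat\theta_j))$.

The estimate $\theta^k$ is the projection onto $\Theta$ of the average of the $\tilde\theta_j$ computed so far, and is arbitrary initially.

**Lemma 3:** Under (A3), there is $r_0\in(0,1]$ such that
$$|v|_{x,s}\le Cr^{-s}\|G(x,r)v\|$$
for all $x\in K$, $0<r\le r_0$, $0\le s\le D$ and $v\in\mathbb R^m$.

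*Proof:* Let $P$ be the degree-$D$ Taylor polynomial of $z\mapsto g(x+r(z-x))^Tv$ at $z=x$. Put
$$Q=\max_{i\le D}\|\nabla^iP(x)\|=\max_{i\le D}r^i\|\nabla^i(g^Tv)(x)\|.$$
Then $r^s|v|_{x,s}\le Q$, and (A3) gives $r^D\|v\|\le CQ$. Equivalence of norms on polynomials gives $Q\le C\max_i|P(z_i)|$, uniformly in $x\in K$. By Taylor's theorem,
$$|P(z_i)-(G(x,r)v)_i|\le Cr^{D+1}\|v\|\le CrQ.$$
Hence $Q\le C\|G(x,r)v\|+CrQ$. For small $r$, the last term can be absorbed into the left-hand side. ∎

The next lemma bounds the information that a slowly moving path can collect.

**Lemma 4:** Suppose $0\le u_j\le R\le B$ and $|u_{j+1}-u_j|\le B\gamma_j$ for all $j$. For $s\ge1$, let $\kappa_s=(2s-1)/(2s+1)$. Then
$$\sum_{j\le k}u_j^{2s}\le(8B)^{s-1/2}\Big(\sum_{j\le k}\gamma_j^{\kappa_s}u_j\Big)^{s+1/2}.$$

*Proof:* Let $W$ be the sum on the right. Fix $j\le k$ and put $l=u_j/(4B\gamma_j)\le j/4$. There are at least $l$ integers $i\in[j-l,j]$. Each satisfies $\gamma_j\le\gamma_i\le2\gamma_j$, and consequently $u_i\ge u_j-2B\gamma_jl=u_j/2$. Thus
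$$W\ge\gamma_j^{\kappa_s-1}u_j^2/(8B).$$
Since $(1-\kappa_s)(s-1/2)=\kappa_s$, it follows that $u_j^{2s-1}\le(8BW)^{s-1/2}\gamma_j^{\kappa_s}$. Multiply by $u_j$ and sum. ∎

We can now state the first main result.

**Theorem 5:** Suppose (A1) and (A2) hold.

1) Under (A4.1), every joint scheme satisfies $\limsup_kk^{\beta_x}e_k(\theta)>0$ for almost every $\theta\in U$.
2) Under (A4.2), suppose a joint scheme has $\theta^k\to\theta$ in $\mathbb P_\theta$-probability for every $\theta\in U$. Then $\sum_kk^{\beta_\theta-1}e_k(\theta)=\infty$ for every $\theta\in U$.
3) Under (A3), Algorithm 1 with $0<\beta\le\beta_x$ is a joint scheme, and $\sup_\Theta e_k=O(k^{-\beta})$. If also $\beta\le\beta_\theta$, then $\sup_\Theta\mathbb E_\theta\|\theta^k-\theta\|\to0$.

Consequently, under (A1)–(A4), some joint scheme has both $e_k(\theta)=O(k^{-\beta})$ and $\theta^k\to\theta$ in probability for all $\theta\in\Theta$ if and only if $\beta\le\min\{\beta_x,\beta_\theta\}$.

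*Proof:* In parts 1 and 2 we may enlarge the speed so that $B\ge R$.

*Part 1.* Put $\beta=\beta_x$, and suppose $k^\beta e_k\to0$ on a subset of $U$ of positive measure. By Egorov's theorem, there is a set $A$ of positive measure on which the convergence is uniform. Shrinking $A$, we may also assume that $|g(x)^Tv(\theta)|\le C\|x-x^*(\theta)\|^d$ on $K\times A$.

Apply Lemma 2 with $h_k=k^{-\beta}$. With $u_j=\|x^j-x^*(\vartheta_k)\|$, it gives
$$\mathbb P_{\vartheta_k}\Big(\sum_{j\le k}u_j^{2d}\ge ck^{2\beta}\Big)\to1.\tag{5}$$
If $\beta=1/3$, the sum in (5) has mean at most $R^{2d-1}\sum_{j\le k}e_j(\vartheta_k)=o(k^{2/3})$. This contradicts (5).

Otherwise, the definition of $\beta_x$ gives $1-a\kappa_d-\beta=4\beta/(2d+1)>0$. Therefore
$$\mathbb E_{\vartheta_k}\sum_{j\le k}\gamma_j^{\kappa_d}u_j=o\big(k^{4\beta/(2d+1)}\big).$$
By Lemma 4, this last sum is at least $ck^{4\beta/(2d+1)}$ on the event in (5). This is again a contradiction.

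*Part 2.* Note that $k^{\beta_\theta-1}=\gamma_k^{\kappa_D}$. If the series converges at some $\theta\in U$, then $\sum_j\gamma_j^{\kappa_D}\|x^j-x^*(\theta)\|$ is finite $\mathbb P_\theta$-almost surely. By Lemma 4, so is $\sum_j\|x^j-x^*(\theta)\|^{2D}$.

Take $\theta'=\theta+hw\in U$ with $h\ne0$, and define $I_k$ for this pair. By (A4.2), there is $M$ with $\mathbb P_\theta(\sup_kI_k\le M)\ge1/2$. Let
$$E_k=\{I_k\le M,\ \|\theta^k-\theta\|<\|\theta'-\theta\|/2\}.$$
Consistency at $\theta$ gives $\liminf\mathbb P_\theta(E_k)\ge1/2$, while consistency at $\theta'$ gives $\mathbb P_{\theta'}(E_k)\to0$. This contradicts Lemma 1.

*Part 3.* The iterates lie in $K$ by convexity. A touring step has length at most $Rr_j/N_j\le RT_j^{-a}$, because $2b\ge a+\beta-1$. A move in step 4 has length at most $R/(\delta T_j)$. Since $k\asymp T_j$ in epoch $j$, the speed is finite.

Substituting the two possible values of $b$ shows that
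$$\beta\le\beta_x\ \Rightarrow\ (2d-1)b\le1-3\beta,\qquad\beta\le\beta_\theta\ \Rightarrow\ (2D-1)b\le1-\beta.$$
As $r_j^{2s}N_j\asymp T_j^{1-\beta-(2s-1)b}$, we obtain
$$r_j^{-d}N_j^{-1/2}\le CT_j^{-\beta},\qquad\text{and}\qquad r_j^{-D}N_j^{-1/2}\le C\ \text{ if }\beta\le\beta_\theta.\tag{6}$$

Write $\bar y_j=G_j\theta+\bar\xi_j$. Given the seed and the earlier epochs, $\bar\xi_j$ has mean zero and mean square norm $\nu\sigma^2/N_j$. The vectors $G_j\hat\theta_j$ and $G_j\tilde\theta_j$ are projections of $\bar y_j$ onto convex sets containing $G_j\theta$, so both lie within $\|\bar\xi_j\|$ of $G_j\theta$. By (A3), Lemma 3 and (6),
$$\mathbb E_\theta\|F(\bar x_j;\hat\theta_j)-F(\bar x_j;\theta)\|\le Cr_j^{-d}N_j^{-1/2}\le CT_j^{-\beta}.$$

The map $x\mapsto\Pi_K(x-\tau F(x;\theta))$ fixes $x^*(\theta)$ and has Lipschitz constant $\sqrt{1-2\mu\tau+\tau^2L^2}=q$ [1, Lemma 1]. Thus $\varepsilon_j=\mathbb E_\theta\|\bar x_j-x^*(\theta)\|$ satisfies
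$$T_{j+1}^\beta\varepsilon_{j+1}\le(1+4\delta)\big(qT_j^\beta\varepsilon_j+C\big).$$
Hence $\varepsilon_j\le CT_j^{-\beta}$, uniformly in $\theta$.

A fixed iteration $k$ of epoch $j$ falls strictly inside the tour with probability at most $(2\nu+1)N_j/M_j$. In that case $\|x^k-\bar x_j\|\le Rr_j$. Otherwise $x^k$ lies on the segment $[\bar x_j,\bar x_{j+1}]$. Therefore
$$e_k(\theta)\le\varepsilon_j+\varepsilon_{j+1}+Cr_jN_j/T_j\le Ck^{-\beta}.$$

Finally, Lemma 3 and (A3) show that $G_j$ has full column rank and that its pseudoinverse satisfies $\|G_j^+\|\le Cr_j^{-D}$. The errors $\tilde\theta_j-\theta=G_j^+\bar\xi_j$ are martingale differences. If $\beta\le\beta_\theta$, their second moments are bounded by (6), so the average of $j$ of them has mean square norm $O(1/j)$. ∎

*Remark:* If $a\le2/3$, then $\beta_x=1/3<\beta_\theta$ and $b=0$. In this case (A3) can be dropped. Choose $z_1,\dots,z_m$ such that the $g(z_i)$ form a basis, and take $r_j=1$. Then $G_j$ is a fixed invertible matrix, and the proof of part 3 needs only the Lipschitz continuity of $F$ in $\theta$ in place of (A3) and Lemma 3. Thus the rate $k^{-1/3}$, with consistent estimates, is attainable under (A1) and (A2) alone.

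### B. Strongly monotone mapping: general observations

We now drop (A3) in the remaining range $2/3<a\le1$. Time will be measured by $\Gamma_k=\sum_{j<k}\gamma_j$. For $a<1$, let $\lambda=a/(2-2a)>1$ and
$$\psi(t)=\frac1{(\log\lambda)\,t\log t},\qquad\phi(t)=t^\lambda.$$
For $a=1$, let
$$\psi(t)=\frac1{t\,\log t\,\log\log t\cdots},\qquad\phi(t)=e^{t/2},$$
where the product retains the factors that exceed one. In both cases, put $H(t)=\int_e^t\psi(s)\,ds$ for $t\ge e$.

Fix $B>0$, $\eta\in(0,1)$, $\epsilon>0$, and points $z_1,\dots,z_m\in K$ such that the matrix $G$ with rows $g(z_i)^T$ is invertible.

**Algorithm 2:** Draw $V$ uniformly from $[0,1]$, and set $S_j=H^{-1}(\eta(j+V))$ for $j\ge j_0$. Let $x^k=\chi(\Gamma_k)$, where the path $\chi$ initially rests at an arbitrary $\bar x_{j_0}\in K$ and then evolves as follows.

1) At time $S_j$, leave $\bar x_j$ and visit $z_1,\dots,z_m$ along straight segments at speed $B$. Stop for time $\epsilon$ at each point.
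2) From the averages $\bar y\in\mathbb R^m$ of the observations at these stops, compute $\hat\theta_{j+1}=\Pi_\Theta(G^{-1}\bar y)$.
3) Move straight to $\bar x_{j+1}=x^*(\hat\theta_{j+1})$ at speed $B$, and rest there.

The estimate $\theta^k$ is the latest available $\hat\theta_j$, and is arbitrary initially.

A tour lasts at most $\bar t=(m+1)R/B+m\epsilon$, whereas $S_{j+1}-S_j\ge\eta/\psi(S_j)\to\infty$. We choose $j_0$ so large that tours do not overlap and every stop contains an observation. Since $\chi$ is $B$-Lipschitz, this is a joint scheme with speed $B$.

**Lemma 6:** The function $H$ increases to infinity, and the following hold.

1) $\psi$ is decreasing, $t\psi(t)\to0$, and $\psi(t+s)\sim\psi(t)$ for fixed $s$.
2) $\gamma_k^{-1/2}\asymp\phi(\Gamma_k)$ and $\psi(\Gamma_k)=o(k^{a-1})$.
3) Let $s\to\infty$ with $H(t)-H(s)=\eta'>0$ fixed. Then $\phi(s)\psi(t)$ tends to $\infty$ if $\eta'<1$, and to $0$ if $\eta'>1$.

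*Proof:* For $a<1$, we have $H(t)=\log\log t/\log\lambda$ and $\Gamma_k\sim k^{1-a}/(1-a)$. In part 3, $t=s^{\lambda^{\eta'}}$. All claims follow by substitution.

For $a=1$, put $\Lambda=1/\psi$. Then $\Lambda(t)=t$ on $[1,e]$, and $\Lambda(t)=t\Lambda(\log t)$ for $t\ge e$. A change of variables gives $H(e^t)=H(t)+1$, so $H$ is unbounded.

Away from the points where a new factor enters, $J(t)=t\Lambda'(t)/\Lambda(t)$ equals $1$ on $(1,e)$ and satisfies $J(t)=1+J(\log t)/\log t$ for $t>e$. Thus $J\le2$ on $(e,e^e)$, and by induction $J\le1+2/e$ thereafter. It follows that $\Lambda(t+s)\sim\Lambda(t)$ and that $t\log t\le\Lambda(t)\le t^2$ for $t\ge e$. Together with $\Gamma_k=\log k+O(1)$, this proves parts 1 and 2.

If $\eta'>1$, then $t\ge e^s$, so $\phi(s)\psi(t)\le e^{-s/2}$. For $\eta'<1$, note that
$$H(e^{s/8})-H(s)=1+H(s/8)-H(s)\to1.$$
Hence $t\le e^{s/8}$ eventually, and $\phi(s)\psi(t)\ge e^{s/4}$. ∎

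In terms of the iteration count,
$$\psi(\Gamma_k)\sim\frac{k^{a-1}}{\log\lambda\,\log k}\quad(a<1),\qquad\psi(\Gamma_k)\sim\frac1{\log k\,\log\log k\cdots}\quad(a=1).$$
Let $\mathcal A(\theta)$ be the arclength integral of $\|x-x^*(\theta)\|$ along the closed polygon $x^*(\theta),z_1,\dots,z_m,x^*(\theta)$.

**Theorem 7:** Suppose (A1) and (A2) hold and $2/3<a\le1$.

1) For every $\theta\in\Theta$, Algorithm 2 has $\theta^k\to\theta$ in mean and
$$\limsup_k\frac{e_k(\theta)}{\psi(\Gamma_k)}\le\frac1\eta\Big(\frac{\mathcal A(\theta)}B+mR\epsilon\Big).$$
2) Let $\Delta>0$. Suppose a relevant field on $U$ satisfies $g(x)^Tv(\theta)=0$ whenever $\theta\in U$ and $\|x-x^*(\theta)\|<\Delta$. Then every joint scheme with speed $B$ satisfies
$$\limsup_k\frac{e_k(\theta)}{\psi(\Gamma_k)}\ge\frac{\Delta^2}B\qquad\text{for almost every }\theta\in U.$$

*Proof:* *Part 1.* Write $x^*=x^*(\theta)$. Given $V$ and the observations before $S_j$, the stops of tour $j$ occur at known iterations. By Lemma 6.2, each contains at least $c\phi(S_j)^2$ observations. Hence
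$$\mathbb E_\theta\big[\|\hat\theta_{j+1}-\theta\|\mid V\big]\le C/\phi(S_j).\tag{7}$$
This proves that $\theta^k\to\theta$ in mean. Since the solution map is Lipschitz, a bound of the same form holds for $\|\bar x_{j+1}-x^*\|$.

Let $t=\Gamma_k$ be large, and let $j$, a function of $V$, satisfy $S_j\le t<S_{j+1}$. If $t-S_j>\bar t$, then $\chi(t)=\bar x_{j+1}$. Since $S_j>H^{-1}(H(t)-\eta)$, (7) and Lemma 6.3 show that this case contributes $o(\psi(t))$ to $e_k(\theta)$.

For the other case, let $Y(s)$, $0\le s\le\bar t$, be the position along a tour that starts and ends at $x^*$ and then rests there. The position along a tour is a uniformly continuous function of its two endpoints and the elapsed time. By (7), both endpoints tend to $x^*$ in conditional mean, uniformly in $V$. So when $s=t-S_j\le\bar t$,
$$\mathbb E_\theta\big[\|\chi(t)-x^*\|\mid V\big]\le\|Y(s)-x^*\|+o(1),$$
uniformly in $V$.

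The points $j+V$ have unit intensity on $[j_0,\infty)$, so the departure times have intensity $\psi/\eta$ at large times. This case therefore contributes at most
$$\frac1\eta\int_0^{\bar t}\big(\|Y(s)-x^*\|+o(1)\big)\,\psi(t-s)\,ds.$$
Since $\int_0^{\bar t}\|Y(s)-x^*\|\,ds\le\mathcal A(\theta)/B+mR\epsilon$, the claim follows from Lemma 6.1.

*Part 2.* Suppose the claim fails. Then there are $0<\rho<\Delta^2/B$, an index $k_0$ and a set $A\subset U$ of positive measure such that
$$e_k(\theta)\le\rho\,\psi(\Gamma_k)\qquad(\theta\in A,\ k\ge k_0).\tag{8}$$
Fix $\eta'>1$ with $\rho\eta'<\Delta^2/B$. For large $k$, let $l=l(k)$ be the largest index with $H(\Gamma_l)\le H(\Gamma_k)-\eta'$. Then $l\to\infty$, and Lemma 6 gives $\psi(\Gamma_k)=o(\gamma_l^{1/2})$. Apply Lemma 2 with $h_k=\gamma_l^{1/2}$, and put $u_j=\|x^j-x^*(\vartheta_k)\|$.

We first show that the scheme must travel far between iterations $l$ and $k$. The quantity $(g(x^j)^Tv(\vartheta_k))^2$ is bounded and vanishes unless $u_j\ge\Delta$, so it is at most $Cu_j$. By (8) and Lemma 6.2,
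$$\mathbb E_{\vartheta_k}\Big[h_k^2\sum_{j\le l}\big(g(x^j)^Tv(\vartheta_k)\big)^2\Big]\le Cl^{-a}\sum_{j\le l}e_j(\vartheta_k)\to0.$$
Lemma 2 now implies that, with $\mathbb P_{\vartheta_k}$-probability tending to one, $u_j\ge\Delta$ for some $l<j\le k$.

On that event,
$$2\Delta^2\le u_l^2+u_k^2+\sum_{j=l}^{k-1}|u_{j+1}^2-u_j^2|\le u_l^2+u_k^2+\sum_{j=l}^{k-1}\big(2B\gamma_ju_j+B^2\gamma_j^2\big).$$
The right-hand side is always nonnegative. Taking expectations, and using (8), $u_j^2\le Ru_j$ and $\sum_j\gamma_j^2<\infty$, we obtain
$$\Delta^2\le B\rho\sum_{j=l}^{k-1}\gamma_j\psi(\Gamma_j)+o(1).$$
Both $\gamma_j$ and $\psi$ decrease, so $\gamma_j\psi(\Gamma_j)\le H(\Gamma_j)-H(\Gamma_{j-1})$. The sum is therefore at most $H(\Gamma_k)-H(\Gamma_{l-1})$, which is $\eta'+o(1)$ by the maximality of $l$. Thus $\Delta^2\le B\rho\eta'$, a contradiction. ∎

### C. Monotone mapping

We now drop (A2) and, as in [1], use a Tikhonov regularization. Accuracy is measured by
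$$\operatorname{Gap}(x;\theta)=\max_{z\in K}F(x;\theta)^T(x-z).$$

**Algorithm 3:** Run Algorithm 2, but let $\bar x_{j+1}$ be the lexicographically least solution of $\mathrm{VI}(K,F(\cdot;\hat\theta_{j+1})+\epsilon_jI)$, where $\epsilon_j=\psi(S_{j+1})$.

This solution set is nonempty and compact because $K$ is compact and convex and $F$ is continuous.

**Theorem 8:** Suppose (A1) holds, $2/3<a\le1$, and $F(\cdot;\theta)$ is monotone for the true parameter $\theta$. Under Algorithm 3, $x^k$ converges in mean to the least-norm solution, $\theta^k\to\theta$ in mean, and
$$\mathbb E_\theta\operatorname{Gap}(x^k;\theta)=O(\psi(\Gamma_k)).$$

*Proof:* Estimate (7) still holds, so $\theta^k\to\theta$ in mean. By Lemma 6.3, uniformly in $V$,
$$\mathbb E_\theta\big[\|\hat\theta_{j+1}-\theta\|\mid V\big]=o(\epsilon_j).\tag{9}$$
Let $w_j$ solve $\mathrm{VI}(K,F(\cdot;\theta)+\epsilon_jI)$. Adding the inequalities that define $w_j$ and $\bar x_{j+1}$, and using monotonicity, gives
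$$\epsilon_j\|\bar x_{j+1}-w_j\|\le L\|\hat\theta_{j+1}-\theta\|.$$
For a solvable variational inequality with a continuous monotone map on a closed convex set, the Tikhonov solutions converge to the least-norm solution as the regularization vanishes [2, Sec. 12.2]. By (9), $\bar x_{j+1}$ therefore converges to that solution in conditional mean, uniformly in $V$.

The inequality defining $\bar x_{j+1}$ also gives
$$\operatorname{Gap}(\bar x_{j+1};\theta)\le LR\|\hat\theta_{j+1}-\theta\|+C\epsilon_j.$$
If $S_j\le\Gamma_k<S_{j+1}$, the conditional mean of this bound is at most $C\epsilon_j\le C\psi(\Gamma_k)$. Moreover, $x^k=\bar x_{j+1}$ unless a departure falls in $[\Gamma_k-\bar t,\Gamma_k]$, which has probability $O(\psi(\Gamma_k))$. Distances and gaps are bounded on $K$, so both remaining claims follow. ∎

## IV. RESULTS FOR THE SOURCE PROBLEMS

In this section we evaluate the bounds exactly for the problems of Section II-A.

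### A. The optimization problem

**Corollary 9:** Consider (2) under (A1), with $2/3<a\le1$ and $B>0$. Every joint scheme with speed $B$ satisfies
$$\limsup_k\frac{e_k(\theta)}{\psi(\Gamma_k)}\ge\frac{(1-\theta)^2}B\qquad\text{for almost every }\theta\in[0,1].$$
For every $\epsilon'>0$, some joint scheme with speed $B$ makes this limit superior at most $(1-\theta)^2/B+\epsilon'$ for all $\theta\in[0,1]$.

*Proof:* Here $x^*(\theta)=\theta$, and $v\equiv1$ is a relevant field. Apply Theorem 7.2 on $U=(0,1-\Delta)$ for every rational $\Delta\in(0,1)$. For the upper bound, $m=1$ and $\mathcal A(\theta)=(z_1-\theta)^2$. Apply Theorem 7.1 with $z_1>1$ and $\eta$ close to one, and with $\epsilon$ small. ∎

In this example $\operatorname{Gap}(x;\theta)\ge|x-\theta|$, as is seen by taking $z=-1$ for $x>\theta$ and $z=2$ for $x<\theta$. The order in Theorem 8 therefore cannot be improved. The example also satisfies (A4.1) with $d=1$ and $U=(0,1)$. For $a\le2/3$, Theorem 5 and the remark following it show that its optimal rate is $k^{-1/3}$.

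### B. Nash-Cournot games

**Corollary 10:** Suppose the game (3) satisfies (A1) and (A2), and that $x^*(\theta)$ is interior to $K$ for all $\theta$ in a nonempty open set $U\subset\Theta$. The largest $\beta$ for which some joint scheme has $e_k(\theta)=O(k^{-\beta})$ for all $\theta\in\Theta$ is $\min\{1/3,(3-a)/7\}$. If $\theta^k\to\theta$ in probability is also required for all $\theta\in\Theta$, it is
$$\min\Big\{\frac13,\ \frac{3-a}7,\ 1-a\,\frac{2D-1}{2D+1}\Big\}.\tag{10}$$

*Proof:* We verify (A3) and (A4) with $d=1$ and apply Theorem 5.

The difference $F(x;\theta)-F(x;\theta')$ is linear in $p(X;\theta-\theta')$ and $p'(X;\theta-\theta')$, with bounded coefficients. This gives the first inequality in (A3). If $|v|_{x,D}=0$, then $(X\,d/dX)^ip(X;v)=0$ for $i=0,\dots,D$. This is a Vandermonde system with the distinct nodes $0,\alpha_1,\dots,\alpha_D$, so $v=0$. Compactness gives the second inequality.

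Let $X^*=\sum_ix_i^*(\theta)$. Requiring $p(\cdot;w)$ and its first $D-1$ derivatives to vanish at $X^*$ imposes $D$ linear conditions on $w\in\mathbb R^{D+1}$. This gives (A4.2).

For (A4.1), take $v(\theta)=((X^*)^{\alpha_1},1,0,\dots,0)$. This field is Lipschitz, and
$$g(x)^Tv(\theta)=(X^*)^{\alpha_1}-X^{\alpha_1}=O(\|x-x^*(\theta)\|).$$
For small $h>0$, put $\theta'=\theta+hv(\theta)\in U$. Since both equilibria are interior,
$$F(x^*(\theta');\theta')=0,\qquad F(x^*(\theta);\theta')=h\alpha_1(X^*)^{\alpha_1-1}x^*(\theta).$$
Lipschitz continuity in $x$ now gives $\|x^*(\theta')-x^*(\theta)\|\ge ch$, so $v$ is relevant. ∎

Assumption (A2) holds, for instance, when $\alpha_1=1$, $\theta_1$ is bounded below by a positive constant on $\Theta$, and $\theta_2,\dots,\theta_D$ are sufficiently small. The table lists values of (10).

| Steplength | $D\le3$ | $D=4$ | $D=10$ | $D=20$ |
|---|---|---|---|---|
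| $k^{-2/3}$ | $1/3$ | $1/3$ | $1/3$ | $1/3$ |
| $k^{-3/4}$ | $9/28$ | $9/28$ | $9/28$ | $47/164$ |
| $k^{-9/10}$ | $3/10$ | $3/10$ | $13/70$ | $59/410$ |
| $k^{-1}$ | $2/7$ | $2/9$ | $2/21$ | $2/41$ |

For identical firms the equilibrium is symmetric, and Algorithm 1 can be applied to the one-dimensional problem on the diagonal. The term $\zeta^k$ in (4) is then a multiple of $(1,\dots,1)$ and can be absorbed into the intercept. In that case the optimal rate is attained by recursion (1) itself, with the estimated intercept shifted by a bounded random amount, possibly outside $\Theta$.

## V. CONCLUDING REMARKS

When observations are made at the iterates, the steplength limits how cheaply a scheme can explore. For strongly monotone problems under (A1), steplengths $k^{-a}$ with $1/2<a\le2/3$ always permit the rate $k^{-1/3}$ in mean. The choice $1/k$ lowers the optimal exponent to $2/7$ in the games of Corollary 10, and lowers it further if many price coefficients must be learned. Under identifiability alone, it permits only the reciprocal of a product of iterated logarithms in the worst case.

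We have not determined the optimal constant in Theorem 5, and Algorithm 1 may require a large speed when $a=1$. Other open directions include steplengths that are not powers of $k$, and distributed schemes in which players do not share their randomization.
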